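# THE EXPONENT 2/3 FOR THE LAST ITERATE OF A REGULARIZATION METHOD FOR VARIATIONAL INCLUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ha, Hieu and Muu added Tikhonov regularization and multi-step inertia to the proximal contraction method and proved strong convergence, without a rate. We study the worst-case residual of the last iterate when the inertial lengths have a nonincreasing summable majorant. For regularization parameters $\alpha_n=n^{-p}$, $0<p<1$, the best exponent valid for all admissible values of the other parameters is exactly $\min\{p,1-p/2\}$, whose maximum is $2/3$. The lower bound uses affine problems of dimension $O(\log n)$, one for each $n$, and approaches this exponent as the relaxation parameter $r$ tends to $2$. For a constant stepsize $\lambda<1/L$, an inactive steplength cap and small initial regularization, a polynomial gap from the optimal rate $1/n$ appears as soon as $r(1+\lambda^2L^2)>2$.

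**Keywords.** Last iterate; Lower bound; Proximal contraction method; Regularization; Variational inclusion.

**2020 Mathematics Subject Classification.** 47H05, 65K15, 65Y20.

## 1. INTRODUCTION

This paper asks how fast a regularization method can solve the variational inclusion (VI)

$$\text{Find } u^*\in\mathscr H \text{ such that } 0\in\mathscr Au^*+fu^*. \tag{1.1}$$

Here $\mathscr H$ is a real Hilbert space, $\mathscr A$ is maximally monotone, $f$ is monotone and $L$-Lipschitz continuous, and the solution set $\Omega$ is nonempty. We write $J^{\mathscr A}_\lambda=(I+\lambda\mathscr A)^{-1}$ and measure accuracy by the residual

$$\operatorname{res}(u)=\|u-J_1^{\mathscr A}(u-fu)\|.$$

Zhang and Wang [1] extended the projection and contraction method (see [2]) to problem VI (1.1). Their proximal contraction method (PCM) follows each forward-backward step by a correction of adaptive length, multiplied by a relaxation parameter $r\in(0,2)$. Hieu, Anh and Ha [3] obtained strong convergence by inserting a term $\alpha_n\mathscr F$, with $\mathscr F$ strongly monotone and $\alpha_n\to0$. In 2024, Ha, Hieu and Muu [4] added $N$ inertial terms of prescribed lengths $\mu_{i,n}$ in order to accelerate that scheme. Their method is Algorithm 1 below. It converges strongly for every $r\in(0,2)$, for instance with $\alpha_n=n^{-p}$, $0<p<1$, but no rate is given in [4].

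Rates are known for several related methods. For monotone equations, the last iterate of the extragradient method has worst-case residual of order $n^{-1/2}$ [5, 6]. Anchoring, which corresponds to $\alpha_n$ of order $1/n$, gives the optimal order $1/n$ for nonexpansive mappings [7] and for extragradient-type schemes [8], also for problem VI (1.1) [9]. For the plain forward-backward step it gives $O(n^{-1/2})$ [10]. Boţ and Nguyen [11] showed that Tikhonov regularization speeds up the residual of monotone flows. Chen [12] derived last-iterate bounds by running a base method on the regularized operator, using a one-step contraction of the regularized residual. Regularization held constant in stages is optimal up to a logarithm [13], and complexity bounds for an inertial regularized extragradient method appear in [14].

These results suggest that the residual of Algorithm 1 should be $O(\alpha_n)$, hence almost $O(1/n)$ for $p$ near $1$. Our main purpose is to show that this is false. Suppose that the inertial lengths have a nonincreasing summable majorant, and let $\alpha_n=\alpha(n+\nu)^{-p}$ with $0<p<1$.

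- Under the hypotheses of [4], $\operatorname{res}(u_n)=O(n^{-p}+n^{\bar\beta p-1})$, where $\bar\beta<1/2$ depends on the parameters (Theorem 3.1).
- Let the stepsize $\lambda<1/L$ be constant, the cap $\sigma$ on the correction be at least $1$, and $\lambda\alpha_1$ be small. If $r(1+\lambda^2L^2)>2$, then for each large $n$ there is an affine problem, with data bounded independently of $n$, on which $\operatorname{res}(u_n)\ge c(n^{-p}+n^{\beta p-1})$. Here $\beta>0$, and any $\beta<1/2$ is possible when $r$ is close enough to $2$ (Theorem 4.1).

Thus the best exponent that holds over the whole range of the other parameters is $\min\{p,1-p/2\}\le2/3$, with or without inertia. To our knowledge, neither bound has appeared before, even for the method of [3]. The lower bound of [5] does not apply, since it concerns stationary linear iterations, whereas Algorithm 1 is nonstationary and is nonlinear even on affine problems.

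The upper bound compares the iterates with an exact proximal sequence, in the spirit of Kobayashi [15], and uses sums over final windows, as Shamir and Zhang [16] did for stochastic gradient descent. The lower bound uses the transient growth of nonnormal matrices [17]. The adaptive steplength couples a family of such matrices and moves the error from slow rotations to fast ones.

Section 2 recalls the algorithm and fixes the assumptions. Sections 3 and 4 prove the upper and the lower bound. Section 5 applies them to the choice of the regularization parameters.

## 2. PRELIMINARIES

Put $\mathscr B=\mathscr A+f$. We use the standard facts that resolvents are everywhere defined and nonexpansive, and that adding a monotone Lipschitz operator preserves maximal monotonicity [18]. They give

$$\operatorname{res}(u)\le\operatorname{dist}(0,\mathscr Bv)+(2+L)\|u-v\|,\qquad u,v\in\mathscr H. \tag{2.1}$$

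Let $\mathscr F$ be $\gamma$-strongly monotone and $L_{\mathscr F}$-Lipschitz continuous. Let $u^\dagger\in\Omega$ be the point satisfying $\langle\mathscr Fu^\dagger,u-u^\dagger\rangle\ge0$ for all $u\in\Omega$. We write $\Delta_n=u_{n+1}-u_n$.

**Algorithm 1** ([4]). Choose $u_0,u_1\in\mathscr H$, $r\in(0,2)$, $\sigma>0$, $N\ge1$ and lengths $\mu_{i,n}\ge0$. For $n\ge1$, compute

$$
\begin{cases}
w_n=u_n+\sum_{i=1}^{\min\{n,N\}}\theta_{i,n}\Delta_{n-i},\qquad \theta_{i,n}=\mu_{i,n}/\|\Delta_{n-i}\|,\\
v_n=J^{\mathscr A}_{\lambda_n}\big(w_n-\lambda_n(fw_n+\alpha_n\mathscr Fw_n)\big),\\
d_n=w_n-v_n,\qquad g_n=d_n-\lambda_n(fw_n-fv_n),\\
u_{n+1}=w_n-r\sigma_ng_n,\qquad \sigma_n=\min\{\sigma,\langle d_n,g_n\rangle/\|g_n\|^2\}.
\end{cases}
$$

Terms with $\Delta_{n-i}=0$ are omitted, and $\sigma_n=\sigma$ if $g_n=0$. Zero lengths give the method of [3].

The stepsize condition PSC of [4] requires positive constants such that

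$$\langle d_n,g_n\rangle\ge c_1\|d_n\|^2,\qquad \sigma_n\ge c_2,\qquad \underline\lambda\le\lambda_n\le\bar\lambda\qquad(n\ge n_0).$$

It holds with $n_0=1$ for a constant stepsize $\lambda<1/L$. We also use the following conditions.

**(M)** $\sum_i\mu_{i,n}\le\mu_n$, where $\{\mu_n\}$ is nonincreasing and $\mu:=\sum_n\mu_n<\infty$.

**(R)** $\alpha_n>0$, $\{n\alpha_n\}$ is nondecreasing, and $\inf_n n(1-\alpha_{n+1}/\alpha_n)>0$.

Condition (M) gives $\|w_n-u_n\|\le\mu_n\le\mu/n$. Condition (R) holds for

$$\alpha_n=\alpha(n+\nu)^{-p},\qquad \alpha>0,\quad\nu\ge0,\quad0<p\le1. \tag{2.2}$$

For $p<1$, (2.2) and (M) imply conditions (C1)–(C4) of [4]. The next lemma is a form of Chung's lemma [19].

**Lemma 2.1.** *Let (2.2) hold with $p<1$, and let $c,q>0$. There is $m_1$ with the following property. If $l\ge m_1$, $Y\ge0$, and nonnegative numbers satisfy $x_j\le(1-c\alpha_j)x_{j-1}+Y\alpha_jj^{-q}$ for $l<j\le n$, then $j^qx_j\le\max\{l^qx_l,2Y/c\}$ for these $j$.*

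*Proof.* Since $j\alpha_j\to\infty$, we have $0\le(1-c\alpha_j)(j/(j-1))^q\le1-c\alpha_j/2$ for large $j$. Multiply the recursion by $j^q$ and use induction. □

## 3. UPPER BOUND

In this section we assume PSC, (M), (2.2) with $p<1$, and

$$\|u_{n_0}-u^\dagger\|\le R,\qquad\|\mathscr Fu^\dagger\|\le R. \tag{3.1}$$

All constants, including the changing positive constants $c$ and $C$, depend only on the numbers in these assumptions and on $r,\sigma,N,L,\gamma,L_{\mathscr F}$.

Set $\xi_n=r\sigma_ng_n$ and $h_n=r\sigma_n\lambda_n$. For $n\ge n_0$, the algorithm and PSC give $c\le h_n\le C$ and

$$\|\xi_n\|^2\le r\langle d_n,\xi_n\rangle,\qquad \|d_n\|\le C\|\xi_n\|,\qquad \xi_n/h_n-\alpha_n\mathscr Fw_n\in\mathscr Bv_n. \tag{3.2}$$

**Lemma 3.1.** *For $n\ge n_0$, the points $u_n,v_n,w_n$ lie within distance $C$ of $u^\dagger$, and*

$$\operatorname{res}(u_n)\le C(\|\xi_n\|+n^{-p}). \tag{3.3}$$

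*Proof.* Let $\rho=\|w_n-u^\dagger\|$. Since $u^\dagger=J^{\mathscr A}_{\lambda_n}(u^\dagger-\lambda_nfu^\dagger)$ and $\|\xi_n\|\le r\|d_n\|$, both $\|v_n-u^\dagger\|$ and $\|u_{n+1}-u^\dagger\|$ are at most $C(1+\rho)$. This controls any fixed number of steps. By monotonicity, (3.2) and Young's inequality,

$$\langle\xi_n,v_n-u^\dagger\rangle\ge h_n\alpha_n\langle\mathscr Fw_n,v_n-u^\dagger\rangle\ge h_n\alpha_n\Big(\frac\gamma2\rho^2-C-C\|\xi_n\|^2\Big).$$

Hence

$$\|u_{n+1}-u^\dagger\|^2\le(1-\gamma h_n\alpha_n)\rho^2+Ch_n\alpha_n-\Big(\frac2r-1-C\alpha_n\Big)\|\xi_n\|^2.$$

For large $n$, this yields $\|u_{n+1}-u^\dagger\|\le\max\{\|u_n-u^\dagger\|+\mu_n,C\}$, and boundedness follows from (M). Estimate (3.3) follows from (2.1) and (3.2). □

Put $\Lambda_j=1+j\|\xi_j\|$ and, for fixed $n$, $\Sigma_t=\sum_{j=n-t+1}^n\Lambda_j^2$.

**Lemma 3.2.** *There are constants $m_0\ge\max\{n_0,N\}$ and $M_0$ with the following property. If $m_0\le l<n$ and $\Lambda_j>M_0$ for $l<j\le n$, then*

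$$\Sigma_t\le C\Lambda_l^2(t+n^p)\qquad\text{for }1\le t\le\min\{n-l,n/2\}.$$

*The term $n^p$ can be omitted when $t=n-l$.*

*Proof.* First, we absorb the inertia into the steplengths. Fix $\bar\pi\in(1,2/r)$. For $l<j\le n$, we have $j\|\Delta_j\|\ge M_0-1-\mu$, so $\theta_{i,j+i}\le\mu/(M_0-1-\mu)$. Define, backwards from $j=n$,

$$\pi_j=1+\sum_{i=1}^{\min\{N,n-j\}}\theta_{i,j+i}\pi_{j+i}.$$

If $M_0$ is large enough, then $1\le\pi_j\le\bar\pi$. For $l<j\le n+1$, set

$$\tilde u_j=u_j+\sum_{k=j}^n\ \sum_{i=k-j+1}^N\pi_k\theta_{i,k}\Delta_{k-i}.$$

Then $\|\tilde u_j-u_j\|\le N\bar\pi\mu/j$, and for $j\le n$,

$$\tilde u_{j+1}-\tilde u_j=\pi_j\Delta_j-\pi_j(w_j-u_j)=-\pi_j\xi_j. \tag{3.4}$$

Next, we build an exact proximal sequence for $\mathscr B_j=\mathscr B+\alpha_j\mathscr F$. Let $y_l=v_l$ and $b_l=\xi_l/h_l+\alpha_l(\mathscr Fv_l-\mathscr Fw_l)\in\mathscr B_ly_l$. For $l<j\le n$, define $y_j$ and $b_j$ by

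$$y_j=y_{j-1}-\pi_jh_jb_j,\qquad b_j\in\mathscr B_jy_j.$$

We have $\alpha_j\mathscr Fu^\dagger\in\mathscr B_ju^\dagger$ and $b_{j-1}+(\alpha_j-\alpha_{j-1})\mathscr Fy_{j-1}\in\mathscr B_jy_{j-1}$. The strong monotonicity of $\mathscr B_j$ therefore gives

$$
\begin{aligned}
(1+\gamma\alpha_j\pi_jh_j)\|y_j-u^\dagger\|&\le\|y_{j-1}-u^\dagger\|+\alpha_j\pi_jh_jR,\\
(1+\gamma\alpha_j\pi_jh_j)\|b_j\|&\le\|b_{j-1}\|+(\alpha_{j-1}-\alpha_j)\|\mathscr Fy_{j-1}\|.
\end{aligned}
$$

The first inequality shows that $\|y_j-u^\dagger\|\le C$. The second then gives $\|b_j\|\le(1-c\alpha_j)\|b_{j-1}\|+C\alpha_j/j$. Since $\|b_l\|\le C\|\xi_l\|$, Lemma 2.1 yields $\|b_j\|\le C\Lambda_l/j$.

Finally, let $E_j=\|\tilde u_{j+1}-y_j\|^2$ and $z_j=\pi_j(\xi_j-h_jb_j)$. Then $E_l\le C\Lambda_l^2/l^2$. By (3.4),

$$E_j=E_{j-1}-2\langle z_j,\tilde u_j-y_{j-1}\rangle+\|z_j\|^2,$$

where

$$\tilde u_j-y_{j-1}=(v_j-y_j)+d_j+O(\Lambda_l/j),\qquad z_j=\pi_j\xi_j+O(\Lambda_l/j). \tag{3.5}$$

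The monotonicity of $\mathscr B$ implies

$$\langle z_j,v_j-y_j\rangle\ge\pi_jh_j\alpha_j\langle\mathscr Fw_j-\mathscr Fy_j,v_j-y_j\rangle\ge c\alpha_j\|v_j-y_j\|^2-C\alpha_j\|\xi_j\|^2.$$

Using (3.2), we obtain

$$E_j\le E_{j-1}-c\alpha_j\|v_j-y_j\|^2-\Big(\frac2r-\bar\pi-C\alpha_j\Big)\|\xi_j\|^2+C\frac{\Lambda_l}{j}\|\xi_j\|+C\frac{\Lambda_l^2}{j^2}.$$

Also, $E_{j-1}\le3\|v_j-y_j\|^2+C\|\xi_j\|^2+C\Lambda_l^2/j^2$ by (3.5). Thus, for $m_0$ large enough,

$$E_j+c\|\xi_j\|^2\le(1-c\alpha_j)E_{j-1}+C\Lambda_l^2/j^2. \tag{3.6}$$

Lemma 2.1 with $q=2-p$ gives $E_j\le C\Lambda_l^2j^{p-2}$. Summing (3.6) over $n-t<j\le n$ gives $\Sigma_t\le Cn^2E_{n-t}+C\Lambda_l^2t$. Both assertions follow because $n-t\ge n/2$. □

**Theorem 3.1.** *Assume PSC, (M), (3.1), and (2.2) with $p<1$. There are constants $C$ and $\bar\beta\in(0,1/2)$ such that*

$$\operatorname{res}(u_n)\le C\big(n^{-p}+n^{\bar\beta p-1}\big),\qquad n\ge n_0.$$

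*Moreover, for all large $n$, some $j\in[n-n^p,n]$ satisfies $\operatorname{res}(u_j)\le Cn^{-p}$.*

*Proof.* By Lemma 3.1, we may suppose that $n>m_0$ and $n^p\le n/2$, and there is a constant $M_1\ge M_0$ with $\Lambda_{m_0}\le M_1$. Let $m\le n$ be the last index with $\Lambda_m\le M_1$. If $m=n$, both claims follow from (3.3).

Otherwise, put $t_*=\min\{n-m,\lfloor n^p\rfloor\}$. Lemma 3.2 with $l=m$ gives $\Sigma_{t_*}\le Ct_*$, which proves the second claim. For $1\le t<t_*$, the same lemma with $l=n-t$ gives

$$\Sigma_t\le C_*t\Lambda_{n-t}^2=C_*t(\Sigma_{t+1}-\Sigma_t)$$

for a constant $C_*>1$. Hence $\Sigma_{t+1}\ge(1+1/t)^{1/C_*}\Sigma_t$, and

$$\Lambda_n^2=\Sigma_1\le t_*^{-1/C_*}\Sigma_{t_*}\le Cn^{p(1-1/C_*)}.$$

Now apply (3.3), with $\bar\beta=(1-1/C_*)/2$. □

## 4. LOWER BOUND

Throughout this section, $\mathscr F=I$, $\sigma\ge1$, $\lambda_n\equiv\lambda$, $\ell=\lambda L\in(0,1)$ and $u_0=u_1$. We assume (M), (R) and $\alpha_n=O(n^{-p})$ for some $p\in(0,1]$. The letter $n$ denotes the final index and $m$ the running index. Put $a_m=\lambda\alpha_m$. By (R),

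$$a_m\le a_{m'}\le(m/m')a_m\qquad(m'\le m). \tag{4.1}$$

Lemma 4.2 will fix an absolute constant $a_*\le1/200$ and a constant $\vartheta\le2^{-N-1}/N$ depending only on $N$. We assume $a_1\le a_*$.

After enlarging the majorant in (M), we may suppose that $\mu_m\ge m^{-1}(1+\log_2m)^{-2}$. Define

$$\vartheta_m=\vartheta\,(2^k\mu_{2^k}/\mu)^{1/2}\qquad(2^k\le m<2^{k+1}).$$

Then $\vartheta_m\le\vartheta$. Cauchy condensation gives $\sum_k2^k\mu_{2^k}<\infty$, so $\vartheta_m\to0$.

We first treat the adaptive coefficients as free variables in the box

$$\tau_m\in[1/2,2],\qquad\theta_{i,m}\in[0,\vartheta_{m-i}]\qquad\big(1\le m\le n,\ 1\le i\le\min\{N,m-1\}\big). \tag{4.2}$$

The *frozen iteration* is Algorithm 1 with these $\theta_{i,m}$ and with $\tau_m$ in place of $r\sigma_m$. On a direct sum of problems, it acts on each summand separately. We need two kinds of summands. The first follows the moving regularized solution and so keeps the iterates in motion.

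**Lemma 4.1.** *Let $\mathscr H=\mathbb R$, $f=0$, $u_1=0$ and $\lambda\mathscr Au=\bar a(u-\rho)$, where $\bar a=a_{2^k}$ and $\rho>0$. For $m\le n$, every frozen iteration satisfies $u_m\le\rho\bar a/(\bar a+a_m)$, and*

$$2\Delta_m\ge|d_m|\ge c_*\rho2^{-k}\qquad\text{if }2^k\le m<2^{k+1}.$$

*Here $c_*>0$ depends only on the sequence $\{a_m\}$.*

*Proof.* By homogeneity, take $\rho=1$. Put $u_m^*=\bar a/(\bar a+a_m)$, $\zeta_m=(\bar a+a_m)/(1+\bar a)$ and $y_m=-d_m$. Then $y_m=\zeta_m(u_m^*-w_m)$ and

$$y_{m+1}=y_m-\zeta_{m+1}(w_{m+1}-w_m)+\frac{a_m-a_{m+1}}{1+\bar a}w_m. \tag{4.3}$$

We claim that

$$0\le u_m\le w_m,\qquad0<y_m/2\le\Delta_m\le4y_m,\qquad y_m\ge y_{m-1}/2\ \ (m\ge2).$$

This holds for $m=1$. If it holds up to $m$, then

$$0\le w_{m+1}-u_{m+1}\le4N\vartheta2^{N-1}y_m\le y_m,$$

so $w_{m+1}-w_m\le3y_m$. Since $\zeta_{m+1}\le2a_*$, (4.3) gives $y_{m+1}\ge y_m/2$. The bounds on $\Delta_{m+1}=\tau_{m+1}y_{m+1}+w_{m+1}-u_{m+1}$ follow, and the claim is proved.

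In particular, $\Gamma_m=u_m^*-w_m$ is positive, which gives the first assertion. Moreover,

$$\Gamma_{m+1}\ge(1-3\zeta_m)\Gamma_m+u_{m+1}^*-u_m^*.$$

For $k=0$, the second assertion follows from $y_1\ge a_1/2$. Let $k\ge1$. For $2^{k-1}\le m<2^{k+1}$, (4.1) and (R) give $\bar a\le\zeta_m\le3\bar a$ and $u_{m+1}^*-u_m^*\ge c2^{-k}$. Hence, for $2^k\le m<2^{k+1}$,

$$y_m\ge\bar a\Gamma_m\ge\frac c9\,2^{-k}\big(1-(1-9\bar a)^{2^{k-1}}\big).$$

The last factor is at least $1-e^{-4a_1}$, because $2^k\bar a\ge a_1$. □

The second kind of summand is a slow rotation. Regard $\mathbb C^D$, $D\ge2$, as a real Hilbert space, and let $\mathbf i$ be the imaginary unit. Put

$$\mathbf e=D^{-1/2}(1,\dots,1)^{\mathsf T},\qquad S=\mathbf i\ell(I-\mathbf e\mathbf e^*),\qquad K=I-S,$$

$$\chi=\frac{\ell^2}{1+\ell^2},\qquad \bar h=1-\chi+\frac\chi D\in(1/2,1).$$

Let $Q$ be strictly upper triangular, with all entries above the diagonal equal to $2\chi/D$. Then $\|Q\|\le1$ and $\langle Q\mathbf e,\mathbf e\rangle=1-\bar h$. The matrices $K^{-1}$ and $\bar hI+Q$ have the same Hermitian part, namely $(1-\chi)I+\chi\mathbf e\mathbf e^*$. Thus, for $0<\omega\le1/6$,

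$$B_\omega=\big(\mathbf i\omega^{-1}I+\bar hI+Q-K^{-1}\big)^{-1}$$

is skew-Hermitian, with singular values in $[\omega/2,2\omega]$. The *block of frequency $\omega$* is the problem

$$\lambda f=S,\qquad\lambda\mathscr A=B_\omega-S.$$

Both operators are skew, hence maximally monotone, and $\|f\|=L$. Define

$$\phi(\tau)=\tau(\tau/2-\bar h),\qquad U_m=\exp\big(\omega^2(\tau_mQ-\phi(\tau_m)I)\big),\qquad\bar\theta_m=\sum_i\theta_{i,m}.$$

On $[1/2,2]$ we have $-1/2\le\phi\le1$, so $\|U_m^{\pm1}\|\le e^{3\omega^2}$.

**Lemma 4.2.** *The constants $a_*$ and $\vartheta$ can be chosen so that the following holds for $\omega^2\le a_*$. On a block, the frozen iteration has the form*

$$w_m=W_mu_m,\qquad g_m=G_mw_m,\qquad u_{m+1}=P_mu_m.$$

*These matrices are independent of $u_1$ and continuous on the box (4.2), and $\|W_m\|,\|G_m\|,\|P_m^{-1}\|\le2$. For some $\psi_m\in[0,4]$,*

$$
\begin{gathered}
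G_m=-\mathbf i\omega I+O(\omega^2+a_m),\qquad W_m=e^{\mathbf i\omega(\psi_m-\tau_m)}(I+O(\varepsilon'_m)),\\
P_m^{\pm1}=e^{\pm\mathbf i\omega\psi_m}U_m^{\mp1}(I+O(\varepsilon'_m)),
\end{gathered}\tag{4.4}
$$

*where $\varepsilon'_m=\omega^3+\bar\theta_m\omega^2+a_m$ and the implied constants depend only on $N$.*

*Proof.* The resolvent equation reads

$$g_m=Kd_m=B_\omega v_m+a_mw_m. \tag{4.5}$$

Substituting $v_m=w_m-K^{-1}g_m$ gives $G_m=G+a_m(I-GK^{-1})$, where

$$G=(B_\omega^{-1}+K^{-1})^{-1}=-\mathbf i\omega I+\omega^2(\bar hI+Q)+O(\omega^3).$$

Consequently, with an absolute implied constant,

$$I-\tau_mG_m=e^{\mathbf i\omega\tau_m}U_m^{-1}+O(\omega^3+a_m). \tag{4.6}$$

Define recursively

$$W_m=I+\sum_i\theta_{i,m}(P_{m-i}-I)P_{m-i}^{-1}\cdots P_{m-1}^{-1},\qquad P_m=(I-\tau_mG_m)W_m,$$

and $\psi_m=\tau_m+\sum_i\theta_{i,m}\psi_{m-i}\in[0,4]$. Put $\varepsilon_m=\omega^2+a_m$. We show by induction that

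$$\|W_m-(1+\mathbf i\omega(\psi_m-\tau_m))I\|\le\varepsilon_m. \tag{4.7}$$

It holds for $m=1$. Whenever it holds, (4.6) gives $\|P_m-(1+\mathbf i\omega\psi_m)I\|\le C_0\varepsilon_m$ with $C_0$ absolute. Choose $a_*$ so small that this implies $\|P_m-I\|\le5\sqrt{\varepsilon_m}\le1/2$. Then $P_m$ is invertible and the stated norm bounds hold.

Suppose that (4.7) holds at all indices before $m$. By (4.1), $\varepsilon_{m-i}\le(N+1)\varepsilon_m$. Therefore

$$(P_{m-i}-I)P_{m-i}^{-1}\cdots P_{m-1}^{-1}=\mathbf i\omega\psi_{m-i}I+O(\varepsilon_m),$$

and the left side of (4.7) is at most $C_N\bar\theta_m\varepsilon_m$, where $C_N$ depends only on $N$. Choosing $\vartheta\le1/(NC_N)$ closes the induction. The same estimate and $|\psi_m-\tau_m|\le4\bar\theta_m$ give the formula for $W_m$ in (4.4). Together with (4.6) and $\|P_m^{-1}\|\le2$, it gives the formulas for $P_m^{\pm1}$. □

We can thus prescribe $u_n$ on a block and solve backwards. Put

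$$T=n^p,\qquad\Phi_t=\sum_{m=n-t}^{n-1}\phi(\tau_m).$$

Below, $o(\cdot)$ refers to $n\to\infty$ and is uniform in the frequencies, the indices and the coefficients (4.2). The changing constant $C_\kappa$ depends only on $\kappa$ and $D$.

**Lemma 4.3.** *Fix $\delta\in(0,1/6)$ and $\kappa\in(0,1/2]$. Consider a block with $T^{\delta-1}\le\omega^2\le T^{-\delta}$ and $u_n=\mathbf e$. For large $n$, $1\le t<n$ and $x=\omega^2t$:*

(i) $e^{-4x}\le\|u_{n-t}\|\le C_\kappa\exp(\kappa x/2-\omega^2\Phi_t)$;

(ii) $\|Su_{n-t}\|\le e^{4x}-1$;

(iii) *if $x\le2/\kappa$, then* $\|u_{n-t}\|\ge\frac12(1-\bar h)\,x\,e^{-\omega^2\Phi_t}-o(1)$;

(iv) *for $n/2\le m<n$, we have $\|g_m+\mathbf i\omega u_m\|=o(\omega)\|u_m\|$ and*

$$\|u_m\|^2-\|u_{m+1}\|^2=\tau_m\big(2\|d_m\|^2-\tau_m\|g_m\|^2\big)+o(\omega^2)\|u_m\|^2.$$

*Proof.* Consider averages over $n-t\le m<n$. The average of $\bar\theta_m$ is $o(1)$, since $\vartheta_m\to0$. The average of $a_m$ is at most its average over $1\le m<n$, which is $O(T^{-1}\log n)=o(\omega^2)$. Hence

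$$\sum_{m=n-t}^{n-1}\varepsilon'_m=o(1)\,x. \tag{4.8}$$

By (4.4), $\|P_{n-1}\cdots P_{n-t}\|\le e^{4x}$, which gives the lower bound in (i). For the upper bound, use the norm obtained by multiplying the $k$th coordinate by $(\kappa/8)^{D-k}$. In this norm, $Q$ has norm at most $\kappa/8$, so $U_m$ has norm at most $\exp(\omega^2(\kappa/4-\phi(\tau_m)))$. By (4.8), the error factors contribute at most $e^{\kappa x/4}$ for large $n$. This proves (i).

The matrices $U_m$ commute. Their product over the same range is $U=e^{-\omega^2\Phi_t}\exp(yQ)$ for some $y\in[x/2,2x]$. Expanding the product of the $P_m^{-1}$ gives, for some scalar $\varrho$ of modulus one,

$$\|u_{n-t}-\varrho U\mathbf e\|\le e^{3x}\big(e^{o(1)x}-1\big).$$

Now (ii) follows from $S\mathbf e=0$ and $\|U-I\|\le e^{3x}-1$. Since $Q$ has nonnegative entries, $\langle\exp(yQ)\mathbf e,\mathbf e\rangle\ge y(1-\bar h)$, and (iii) follows.

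For $m\ge n/2$, we have $\varepsilon'_m=o(\omega^2)$. Thus (4.4) gives the first part of (iv), as well as $\|w_m\|^2=(1+o(\omega^2))\|u_m\|^2$. Since $S$ and $B_\omega$ are skew, (4.5) yields

$$\langle g_m,w_m\rangle=\|d_m\|^2+a_m\langle w_m,v_m\rangle=\|d_m\|^2+o(\omega^2)\|u_m\|^2.$$

Expanding $\|w_m-\tau_mg_m\|^2$ finishes the proof. □

**Theorem 4.1.** *Let $\ell=\lambda L\in(0,1)$. The statement below holds in each of two cases:*

(a) *$r\in(2/(1+\ell^2),2)$ is arbitrary, and $\beta=\beta(r,\ell)>0$ is suitably chosen;*

(b) *$\beta\in(0,1/2)$ is arbitrary, and $r\in(r_0,2)$ for a suitable $r_0=r_0(\beta,\ell)<2$.*

*Let $\lambda_n\equiv\lambda$ and $\sigma\ge1$. Assume (M), (R), $\lambda\alpha_1\le a_*$, and $\alpha_n=O(n^{-p})$ with $p\in(0,1]$. Then there are $c,R>0$ such that, for every large $n$, there is a problem VI (1.1) of dimension $O(\log n)$, with $\mathscr A$ affine and $f$ linear and skew, on which Algorithm 1 with $\mathscr F=I$ and suitable $u_0=u_1$ satisfies*

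$$\|u_1-u^\dagger\|\le R,\qquad\|u^\dagger\|\le R,\qquad\operatorname{res}(u_n)\ge c\big(\alpha_n+n^{\beta p-1}\big).$$

*Proof.* We construct a run that ends with a large residual, and then show that it starts near the origin.

In both cases we take $r>2/(1+\ell^2)=2(1-\chi)$. Let $D\ge2$ be the least integer with $2\bar h<r$, so that $\phi(r)>0$. In Steps 3 and 4 we will choose $\kappa>0$ and $\eta\in(0,1)$, independently of $n$, such that

$$2\kappa\le\phi(r),\qquad\delta:=(1-\eta-2\beta)/6>0.$$

*Step 1. The problem and the run.* For $0\le k\le\log_2n$, take the scalar problem of Lemma 4.1 with

$$\rho=\rho_k=\frac{2^{k+1}\mu_{2^k}}{c_*\vartheta_{2^k}}.$$

This is a constant multiple of $(2^k\mu_{2^k})^{1/2}$. Hence $\sum_{k\ge0}\rho_k^2<\infty$ and $\rho_k\ge c/(k+1)$. For each integer $j$ with $T^\delta\le2^j\le T^{1-\delta}$, take the block of frequency $\omega_j=2^{-j/2}$. Superscripts $j$ denote block components, and $t_0\le2T^\delta$ is the least of these numbers $2^j$.

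Our problem is the direct sum of all these summands. Its unique solution $u^\dagger$ has scalar components $\rho_k$ and zero block components. Thus $\|u^\dagger\|$ is bounded independently of $n$.

Given coefficients in the box (4.2), run the frozen iteration with the scalar components starting at $0$. By Lemma 4.2, we can choose the initial block components, uniquely and continuously in the coefficients, so that

$$u_n^j=b\,2^{j\eta/2}\mathbf e,\qquad b=n^{-1}T^{\beta+\delta}. \tag{4.9}$$

Lemma 4.1 gives, for all $1\le m\le n$,

$$\|\Delta_m\|\ge\mu_m/\vartheta_m,\qquad\|d_m\|\ge c/(n\log n). \tag{4.10}$$

Define new coefficients by

$$\tau'_m=r\frac{\|d_m\|^2}{\|g_m\|^2}=\frac{r}{1+\|\lambda fd_m\|^2/\|d_m\|^2},\qquad\theta'_{i,m}=\frac{\mu_{i,m}}{\|\Delta_{m-i}\|}. \tag{4.11}$$

Since $1<r<2$, $\ell<1$ and $\mu_{i,m}\le\mu_{m-i}$, (4.10) shows that this is a continuous map of the box into itself. By Brouwer's theorem, it has a fixed point. As $f$ is skew, $\langle d_m,g_m\rangle=\|d_m\|^2\le\sigma\|g_m\|^2$. The frozen iteration at the fixed point is therefore a run of Algorithm 1. We consider this run from now on.

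*Step 2. The main estimate.* We claim that, for large $n$,

$$\Phi_t\ge\kappa t-t_0/\kappa\qquad(0\le t<n). \tag{4.12}$$

Suppose not, and let $t$ be the first index at which it fails. Since $\phi\ge-1/2$ and $\kappa\le1/2$,

$$t>t_0/\kappa,\qquad\Phi_t<\kappa t,\qquad\phi(\tau_{n-t})<\kappa,$$

and $\Phi_s\ge\kappa s-t_0/\kappa-1$ for all $s\le t$. Because $\phi(r)\ge2\kappa$, (4.11) shows that

$$\|\lambda fd_{n-t}\|^2\ge\varsigma\|d_{n-t}\|^2 \tag{4.13}$$

for some $\varsigma>0$ depending only on $r,\ell,\kappa$. Since $\omega_j^2t_0\le1$, Lemma 4.3(i) gives

$$\|u_{n-s}^j\|^2\le C_\kappa b^22^{j\eta}\exp(-\kappa s2^{-j})\qquad(1\le s\le t). \tag{4.14}$$

Summing over the dyadic scales, we obtain

$$V_s:=\sum_j\omega_j^2\|u^j_{n-s}\|^2\le C_{\kappa,\eta}\,b^2s^{\eta-1}\qquad(1\le s\le t), \tag{4.15}$$

where $C_{\kappa,\eta}$ depends only on $\kappa,\eta,D$.

If $t>n/2$, then $t2^{-j}\ge T^\delta/2$ for every block. By (4.14) and Lemma 4.2, $\sum_j\|g^j_{n-t}\|^2$ is then smaller than any fixed negative power of $n$. If $T^{1-2\delta}<t\le n/2$, Lemma 4.3(iv) and (4.15) give

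$$\sum_j\|g^j_{n-t}\|^2\le2V_t=O(n^{-2}T^{-2\delta}).$$

Since $\|\lambda fd_{n-t}\|^2\le\sum_j\|g^j_{n-t}\|^2$, both possibilities contradict (4.10) and (4.13). We are left with

$$t_0/\kappa<t\le T^{1-2\delta}\le n/2. \tag{4.16}$$

We exclude this range separately in the two cases. Write $x_j=t2^{-j}$.

*Step 3. Case* (a). Take $\kappa=\phi(r)/2$, $\eta=1-1/M$ and $\beta=1/(4M)$, with an integer $M\ge2$ to be fixed. Use Lemma 4.3(ii) when $x_j\le1$, and (4.14) when $x_j>1$. This gives

$$V':=\sum_j\omega_j^2\|Su^j_{n-t}\|^2\le C_\kappa b^2t^{\eta-1}\Big(\sum_{x_j\le1}x_j^2+\sum_{x_j>1}x_je^{-\kappa x_j}\Big)\le C_\kappa b^2t^{\eta-1},$$

with $C_\kappa$ independent of $M$. By (4.16), for large $n$ there are $M$ blocks with $2^{-M}<x_j\le1$. Each has $x_j^{1-\eta}\ge1/2$, so Lemma 4.3(i) yields

$$V_t\ge\tfrac12e^{-8}Mb^2t^{\eta-1}.$$

The contraction $K^{-1}$ commutes with $S$. Hence, at the index $n-t$, Lemma 4.3(iv) gives

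$$\|Sd^j\|\le\|Sg^j\|\le\omega_j\|Su^j\|+o(\omega_j)\|u^j\|,\qquad\|d^j\|^2\ge\tfrac12\|g^j\|^2\ge\tfrac14\omega_j^2\|u^j\|^2.$$

It follows that

$$\frac{\|\lambda fd_{n-t}\|^2}{\|d_{n-t}\|^2}\le\frac{8V'}{V_t}+o(1)\le\frac{C_\kappa}M+o(1).$$

Choosing $M>2C_\kappa/\varsigma$ contradicts (4.13). This choice depends only on $r$ and $\ell$.

*Step 4. Case* (b). Take $\eta=1/2-\beta$. For $r$ near $2$, we have $D=2$, $1-\bar h=\chi/2$ and $\phi(r)\ge\chi/2$. Any $\kappa\le\chi/4$ is then allowed. We estimate $E_t-E_0$ from both sides, where $E_s=\sum_j\|u^j_{n-s}\|^2$.

By (4.16), some block $j_*$ has $1/\kappa\le x_{j_*}<2/\kappa$. For this block, $\omega_{j_*}^2\Phi_t<2$ and $2^{j_*\eta}\ge\kappa t^\eta/2$. Lemma 4.3(iii) gives, for large $n$,

$$\|u_{n-t}^{j_*}\|^2\ge b^22^{j_*\eta}\Big(\frac{\chi}{32\kappa}\Big)^2\ge\frac{\chi^2}{2048\kappa}\,b^2t^\eta.$$

Applying the lower bound in Lemma 4.3(i) to the other blocks, we obtain

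$$E_t-E_0\ge\|u_{n-t}^{j_*}\|^2-b^2\sum_j2^{j\eta}\min\{1,8x_j\}\ge\Big(\frac{\chi^2}{2048\kappa}-C_\eta\Big)b^2t^\eta,$$

where $C_\eta$ depends only on $\eta$. Fix $\kappa=\kappa(\beta,\ell)\le\chi/4$ so small that

$$E_t-E_0\ge b^2t^\eta. \tag{4.17}$$

On the other hand, $g_m=d_m$ on the scalar summands, while $\|d_m^j\|\le\|g_m^j\|$ on the blocks. Thus (4.11) implies

$$\tau_m\sum_j\|g_m^j\|^2\ge r\sum_j\|d_m^j\|^2.$$

Summing Lemma 4.3(iv) over the blocks gives, for large $n$ and $1\le s\le t$,

$$E_s-E_{s-1}\le2(2-r)\sum_j\|d^j_{n-s}\|^2+o(1)V_s\le3(2-r)V_s.$$

By (4.15),

$$E_t-E_0\le3(2-r)C_{\kappa,\eta}\,\eta^{-1}b^2t^\eta.$$

This contradicts (4.17) once $2-r<\eta/(3C_{\kappa,\eta})$, a bound that depends only on $\beta$ and $\ell$.

*Step 5. Conclusion.* We have proved (4.12), so (4.14) holds for all $s<n$. Taking $s=n-1$ shows that $\|u_1\|\to0$ as $n\to\infty$. This provides the constant $R$.

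The linear part $\mathscr A_0$ of $\mathscr A$ has norm at most $2/\lambda$. Therefore

$$\operatorname{res}(u_n)=\|(I+\mathscr A_0)^{-1}\mathscr Bu_n\|\ge\frac{\|\lambda\mathscr Bu_n\|}{\lambda+2}.$$

By Lemma 4.1, the scalar component of $\lambda\mathscr Bu_n$ with $k=0$ has modulus at least $\rho_0a_n/2$. By (4.9), its component in the block with $2^j=t_0$ has norm at least $\frac12t_0^{-1/2}b\ge\frac13n^{\beta p-1}$. These two bounds prove the theorem. □

## 5. APPLICATIONS

Fix the control parameters of Algorithm 1, the constants in PSC, and $L,\gamma,L_{\mathscr F},R$. Let $\mathcal E_n$ be the supremum of $\operatorname{res}(u_n)$ over all problems and runs that are compatible with them and satisfy (3.1). The runs in Theorem 4.1 satisfy PSC with $n_0=1$, $c_1=1$ and $c_2=1/2$.

**5.1. The best choice of the regularization parameters.** Fix $N$ and inertial lengths satisfying (M). We say that $\{\alpha_n\}$ *guarantees the exponent $q$* if $\mathcal E_n=O(n^{-q})$ for every choice of $r\in(0,2)$, $\sigma>0$ and the remaining constants.

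**Theorem 5.1.** (i) *The largest exponent guaranteed by (2.2) with $0<p<1$ is $\min\{p,1-p/2\}$. It equals $2/3$ when $p=2/3$.*

(ii) *No sequence satisfying (R) guarantees an exponent larger than $2/3$.*

*Proof.* Theorem 3.1 shows that $\min\{p,1-p/2\}$ is guaranteed. Conversely, choose $\lambda\le a_*/\alpha_1$, $L=1/(2\lambda)$ and $\sigma=1$. By Theorem 4.1(b), a guaranteed exponent satisfies $q\le p$ and $q\le1-\beta p$ for every $\beta\in(0,1/2)$. This proves (i).

Condition (R) implies $\alpha_n=O(n^{-p})$ for some $p\in(0,1]$, so Theorem 4.1 applies with the same choices. If $q>2/3$ were guaranteed, it would give $\alpha_n=O(n^{-q})$. We could then apply it again with $p=2/3$ and obtain $q\le1-2\beta/3$ for every $\beta\in(0,1/2)$, a contradiction. □

These exponents do not depend on $N$ or on the inertial lengths. In this sense, inertia satisfying (M) does not accelerate the method of [3].

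**5.2. A fixed relaxation parameter.** The optimal rate is lost well before $r$ approaches $2$.

**Theorem 5.2.** *Let $\lambda_n\equiv\lambda<1/L$, $r(1+\lambda^2L^2)>2$, $\sigma\ge1$ and $\mathscr F=I$. There is $q_0=q_0(r,\lambda L)<1$ with the following property. If (M) and (R) hold, $\lambda\alpha_1\le a_*$, and $R$ is large enough, then $\mathcal E_n=O(n^{-q})$ is impossible for $q>q_0$.*

*Proof.* Take $\beta$ from Theorem 4.1(a), and put $q_0=1/(1+\beta)$. If $\alpha_n$ is not $O(n^{-q_0})$, use the bound $\mathcal E_n\ge c\alpha_n$. Otherwise, Theorem 4.1 with $p=q_0$ gives $\mathcal E_n\ge cn^{\beta q_0-1}=cn^{-q_0}$. □

The condition on $r$ holds for any $r\in(1,2)$ when $\lambda L$ is close enough to $1$. Theorem 4.1 also covers the anchoring sequence $\alpha_n=\alpha/(n+\nu)$, with any $\alpha>0$ and large $\nu$. There it gives $\mathcal E_n\ge cn^{\beta-1}$, and $1-\beta$ can be taken arbitrarily close to $1/2$ for $r$ near $2$.

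**Remark 5.1.** The examples depend on $n$, so they exclude estimates that are uniform over the problem class, and they do not give the asymptotic rate on one fixed problem. They concern the last iterate: by Theorem 3.1, for $p<1$ the best iterate in the window $[n-n^p,n]$ has residual $O(n^{-p})$. The same theorem shows that Theorem 4.1 cannot hold with $\beta=1/2$ for fixed parameters. We have not determined the exact exponent for a fixed $r$, nor whether a polynomial loss occurs when $r(1+\lambda^2L^2)\le2$.

## REFERENCES

[1] C. Zhang, Y. Wang, Proximal algorithm for solving monotone variational inclusion, Optimization 67 (2018), 1197-1209.

[2] B.S. He, A class of projection and contraction methods for monotone variational inequalities, Appl. Math. Optim. 35 (1997), 69-76.

[3] D.V. Hieu, P.K. Anh, N.H. Ha, Regularization proximal method for monotone variational inclusions, Netw. Spat. Econ. 21 (2021), 905-932.

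[4] N.H. Ha, D.V. Hieu, L.D. Muu, An accelerated regularization method for variational inclusions, J. Appl. Numer. Optim. 6 (2024), 97-113.

[5] N. Golowich, S. Pattathil, C. Daskalakis, A. Ozdaglar, Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems, COLT 2020, arXiv:2002.00057.

[6] E. Gorbunov, N. Loizou, G. Gidel, Extragradient method: $O(1/K)$ last-iterate convergence for monotone variational inequalities and connections with cocoercivity, AISTATS 2022, arXiv:2110.04261.

[7] F. Lieder, On the convergence rate of the Halpern-iteration, Optim. Lett. 15 (2021), 405-418.

[8] T. Yoon, E.K. Ryu, Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm, ICML 2021.

[9] Y. Cai, A. Oikonomou, W. Zheng, Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone inclusion, ICML 2024.

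[10] Y. Cai, W. Zheng, Last-iterate convergence of anchored gradient descent, arXiv:2604.12235.

[11] R.I. Boţ, D.-K. Nguyen, Tikhonov regularization of monotone operator flows not only ensures strong convergence of the trajectories but also speeds up the vanishing of the residuals, arXiv:2406.00852.

[12] Z. Chen, A unifying view of anchoring via operator-side Tikhonov regularization, arXiv:2605.30905.

[13] M.M. Alves, R.D.C. Monteiro, B.F. Svaiter, Regularized HPE-type methods for solving monotone inclusions with improved pointwise iteration-complexity bounds, SIAM J. Optim. 26 (2016), 2730-2743.

[14] M.M. Alves, K. Chen, E.H. Fukuda, An inertial iteratively regularized extragradient method for bilevel variational inequality problems, arXiv:2507.16640.

[15] Y. Kobayashi, Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups, J. Math. Soc. Japan 27 (1975), 640-665.

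[16] O. Shamir, T. Zhang, Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes, ICML 2013.

[17] L.N. Trefethen, M. Embree, Spectra and Pseudospectra, Princeton University Press, Princeton, 2005.

[18] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, Springer, New York, 2011.

[19] K.L. Chung, On a stochastic approximation method, Ann. Math. Statist. 25 (1954), 463-483.
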